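# Matrix Completion When Rows and Columns Are Both Private

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jointly private matrix completion protects the users and publishes the item embeddings. We ask what is possible when the items are people too, so that neither factor can be published accurately. We give a polynomial-time method that sends each participant only her own embedding and protects her against the coalition of all the others. For an $m\times n$ matrix of rank $r$ with $m\ge n$, incoherence $\beta$, sufficiently many observations $N$, noise variance $\nu^2$ and Rényi privacy parameter $\rho\le1$, its mean squared error is of order $\beta r^2\nu^2m^2/(\rho nN)$. This rate is minimax optimal up to an absolute constant. We then let participants refine their messages using their own observations. At moderate noise this saves a factor $m/n$, but we prove that the error remains at least of order $r^2\nu^2m/(\rho N)$. Unlike the cost of one-sided privacy, this loss of $r/\rho$ does not vanish as users are added.

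## 1 INTRODUCTION

Low-rank matrix completion predicts the missing entries of $X^*\in\mathbb R^{m\times n}$ by fitting factors $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ with $X^*\approx UV^\top$. In recommendation, the rows of $U$ describe users and the rows of $V$ describe items. Private methods treat the two factors differently (Jain et al., 2018; Chien et al., 2021; Wang et al., 2023). A trusted server broadcasts a noisy $V$, and each user computes and keeps her own row of $U$. This gives joint differential privacy (DP) for the users (Kearns et al., 2014).

The factorization objective of Wang et al. (2023) is symmetric in $U$ and $V$, and so are many applications. On dating, hiring and tutoring platforms, a column is also a person. Broadcasting $V$ publishes an accurate profile of each of them. Even giving a user her own row of predictions exposes them. However, the factorization suggests a way out: give each participant only her own embedding, and let any consenting pair compute their predicted entry as an inner product.

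We study how accurately a matrix can be completed in this way when every row and every column is protected. We call the requirement *two-sided joint privacy*. Table 1 summarizes the results.

**Contributions.** We develop a two-sided private method, TSMC, that converges from a random start. Its privacy guarantee holds for all data sets and also covers which entries were observed. We show that its error is minimax optimal, with no logarithmic gap. For square matrices and bounded noise, it improves the privacy error of Wang et al. (2023) by a factor $r^2$ and avoids their requirement of $n^{3/2}$ observations, although it protects both sides. For tall matrices, the optimal error at a fixed sampling rate *increases* with the number of rows. Finally, we consider participants who combine the server's messages with their own data. This gains nothing under one-sided joint DP, but here it can gain a factor $m/n$. We prove a second lower bound, which no such refinement can beat.

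**Notation.** We write $\|A\|$, $\|A\|_F$, $\|A\|_{2,\infty}$ and $\|A\|_\infty$ for the spectral norm, Frobenius norm, largest row norm and largest absolute entry. The $k$-th singular value is $\sigma_k(A)$. The rows of $U,V$ are $u_i,v_j$. The map $\mathrm{clip}_\alpha$ projects each row onto the ball of radius $\alpha$. The constants $c,C,c_i,C_i$ are absolute, and $C_\kappa$ depends only on the condition number bound $\kappa$. A tilde on $O$ or $\Omega$ hides logarithms.

## 2 RELATED WORK

The closest works are the private Frank–Wolfe, alternating least squares (ALS) and gradient descent methods of Jain et al. (2018), Chien et al. (2021) and Wang et al. (2023). Later papers address skewed item frequencies (Krichene et al., 2023) and very sparse rows (Zhang et al., 2026). All of them protect one side only.

Our notion is the joint version of node privacy on a bipartite graph. Klopp and Zadik (2026) and Marchis et al. (2026) study node-private community detection with a single public output. Epasto et al. (2022) compute personalized embeddings under joint *edge* privacy. Adding Gaussian noise to each neighborhood sum is the aggregation perturbation of Sajadmanesh et al. (2023), whose node-level guarantee assumes bounded degrees. Raskhodnikova and Smith (2016) and Aden-Ali et al. (2026) give stable ways to enforce degree bounds. Our edge weights serve the same purpose, and we prove the particular stability bound that we need.

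The utility analysis uses ideas from the noisy power method (Hardt and Price, 2014), which Chien et al. (2021) also use for initialization. It further draws on alternating minimization with fresh samples (Jain et al., 2013), preconditioned factor updates (Tong et al., 2021) and shrinking clipping radii (Biswas et al., 2020). Our first lower bound is a score attack (Cai et al., 2023) in van Trees form (Gill and Levit, 1995). The second needs an additional decoupling argument, because its estimators are not themselves private.

Table 1: Sample requirements and privacy errors for bounded $\beta,\kappa$. The first two lines are as reported by Wang et al. (2023), with $\epsilon^2$ written as $\rho$. The symbol (†) means that a good initialization is assumed.

| Methods | Protects | Bounds on $N$ | Utility |
|---|---|---|---|
| Private ALS (†) (Chien et al., 2021) | rows | $\widetilde\Omega(r^6m)$ | $\widetilde O\big(\frac{r^5n^2}{\rho mN}\big)$ |
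| DPLMC (Wang et al., 2023) | rows | $\widetilde\Omega(r^2m+r^{5/2}n^{3/2})$ | $\widetilde O\big(\frac{r^4n^2}{\rho mN}\big)$ |
| TSMC (Theorems 5.2, 5.3) | both | $\widetilde\Omega\big(\frac{r^2(r+\nu^2)m^2}{\rho n}\big)$ | $\Theta\big(\frac{r^2\nu^2m^2}{\rho nN}\big)$, optimal |
| Local refinement (Theorem 5.4) | both | $\widetilde\Omega\big(\frac{r^2(r+\nu^2)m}{\rho}\big)$ | $O\big(\frac{r^2(\nu^2+r)m}{\rho N}\big)$ and $\Omega\big(\frac{r^2\nu^2m}{\rho N}\big)$ |

## 3 PRELIMINARIES

### 3.1 Noisy Matrix Completion

Throughout, $m\ge n\ge3$, $\nu>0$ and $0<p,\rho\le1$. Let $\mathcal X(r,\beta,\kappa)$ be the class of matrices $X^*=U^*\Lambda V^{*\top}$, with $\Lambda$ diagonal, such that

$$U^{*\top}U^*=mI_r,\quad V^{*\top}V^*=nI_r,\quad I\preceq\Lambda\preceq\kappa I,\quad \|U^*\|_{2,\infty}^2,\ \|V^*\|_{2,\infty}^2\le\beta r.$$

The loss is $\|\widehat X-X^*\|_F^2/(mn)$. This is the normalization of Wang et al. (2023) with all entries multiplied by $\sqrt{mn}$.

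Cells are sampled uniformly with replacement (Koltchinskii et al., 2011), and the sample size is Poisson with mean $N=pmn$. Thus cell $(i,j)$ is observed $k_{ij}\sim\mathrm{Poisson}(p)$ times, independently across cells. Each observation equals $X^*_{ij}$ plus independent $\mathcal N(0,\nu^2)$ noise. The parameters $r,\beta,\kappa,\nu,p$ are public.

### 3.2 Privacy Notion

A data set $\mathcal D$ assigns a finite, possibly empty, list of real numbers to each cell. The *participants* are the $m$ rows and the $n$ columns. A participant's data are the lists in her cells. A mechanism sends one message $M_a$ to each participant $a$, and $M_{-a}$ denotes all the other messages.

**Definition 3.1 (Two-sided joint privacy).** A mechanism is $\rho$-two-sided private if, for every participant $a$ and all $\mathcal D,\mathcal D'$ that differ only in her data, the Rényi divergences satisfy

$$D_\gamma\big(M_{-a}(\mathcal D)\,\|\,M_{-a}(\mathcal D')\big)\le\gamma\rho\qquad\text{for all }\gamma>1.$$

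Restricted to rows, this is the joint Rényi guarantee of Wang et al. (2023). It implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-joint DP for each side (Bun and Steinke, 2016).

A row's message alone cannot contain useful predictions. Suppose that $\widehat X_{ij}$ depends only on $M_i$. Negating column $j$ preserves the class and, by Pinsker's inequality, moves the law of $M_i$ by at most $\sqrt{\rho/2}$ in total variation. Under random column signs, the risk is therefore at least $(1-\sqrt{\rho/2})\|X^*\|_F^2/(mn)\ge r/4$, for every $N$.

We consider two kinds of pairwise prediction.

- In *direct* prediction, $\widehat X_{ij}$ is a function of the messages of row $i$ and column $j$. This suits data that the platform measures and keeps.
- In *locally refined* prediction, $\widehat X_{ij}$ may also depend on all the data of row $i$ and column $j$.

Let $\mathcal R_{\rm dir}\ge\mathcal R_{\rm loc}$ be the corresponding minimax expected losses over $\mathcal X(r,\beta,\kappa)$ among $\rho$-two-sided private mechanisms. In both cases, the guarantee covers what the server sends. It does not cover what participants already know or choose to share.

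## 4 PROPOSED METHOD

Our method alternates between the two sides. In each round, one side *receives* noisy sums of residuals multiplied by the embeddings of the other side, which *sends*.

**Privacy leakage.** One-sided methods bound sensitivity by clipping each user's contribution. Clipping rows and columns separately does not suffice here. Replacing one row can change the clipping factor of every column, and hence the sum received by every other row.

We therefore choose all the factors together. Given a bipartite graph $\Gamma$ and degree caps $d_a>0$, define $s_a\in(0,1]$ by the matrix scaling equations

$$s_a=\min\Big\{1,\ \frac{2d_a}{d_a+\sum_{b\sim a}s_b}\Big\},\tag{4.1}$$

and give the edge $ab$ weight $s_as_b$. The solution is unique by Lemma A.1. It equals $1$ everywhere when all degrees respect their caps.

**Rounds and parameters.** For a sufficiently large $C_0$, let

$$L=\log\big(m(1+1/\nu)\big),\quad T=2\lceil3L\rceil,\quad \mu=\lceil C_0\beta rL\rceil,\quad \bar\alpha=8\kappa\sqrt\mu .$$

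The rounds are $t=1-T,\dots,T+2$, and those with $t\le0$ form the initialization. Round $t$ uses a share $\omega_t$ of the data and of the privacy budget. We take $\omega_t=1/(4T)$ for $t\le T$ and $\omega_t=1/4$ for the last two rounds.

Each observation independently gets label $t$ with probability $\omega_t$. The labels are drawn in advance for every cell and list position. Let $\Gamma_t$ be the set of cells having an observation with label $t$, and let $Y^t_{ij}$ be the first such observation. Put $q_t=1-e^{-\omega_tp}$. In round $t$ we solve (4.1) on $\Gamma_t$, with caps $2q_tn$ for rows and $2q_tm$ for columns.

Let $\alpha_t=\bar\alpha$ for $t\le0$ and $\alpha_t=2\sqrt{\beta r}$ for $t\ge1$. Define

$$G_t=4\kappa\mu\,2^{-\max\{t,0\}}+4\nu\sqrt L .$$

For $t\le T$, let $\psi_t$ be truncation to $[-G_t,G_t]$. For $t>T$, let $\psi_t(x)=\nu\sqrt{\pi/2}\,\mathrm{sign}(x)$.

**Global and individual releases.** In an odd round, the server publishes

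$$\widetilde H=\tfrac1n\,\mathrm{clip}_{\bar\alpha}(V)^\top\mathrm{clip}_{\bar\alpha}(V)+N_1.\tag{4.2}$$

After the embeddings are rescaled, row $i$ alone receives the $i$-th row of

$$F=\frac1{q_tn}\sum_{(i,j)\in\Gamma_t}s_is_j\,\psi_t\big(Y^t_{ij}-\langle u_i,v_j\rangle\big)\,e_i\,\mathrm{clip}_{\alpha_t}(v_j)^\top+N_2.\tag{4.3}$$

Here $N_1$ is symmetric with independent $\mathcal N(0,\nu_1^2)$ entries on and above the diagonal, and $N_2$ has independent $\mathcal N(0,\nu_2^2)$ entries, where

$$\nu_1=\frac{2\bar\alpha^2}{n\sqrt{\omega_t\rho}},\qquad \nu_2=\frac{6\alpha_t\sup|\psi_t|}{n}\sqrt{\frac{m}{q_t\omega_t\rho}} .$$

In an even round, the two sides exchange roles and $m$ replaces $n$ in (4.2) and (4.3). The formulas for $\nu_1,\nu_2$ stay the same.

### 4.1 Differentially Private Algorithm

**Algorithm 1** Two-Sided Private Matrix Completion (TSMC)

Take $U,V$ from Algorithm 2. For $t=1,\dots,T+2$, with the sides exchanged when $t$ is even:

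1. Publish $\widetilde H$. Let $Q$ contain its top $r$ eigenvectors, and let $\Sigma$ be the diagonal matrix of their eigenvalues, each raised to at least $1/9$.
2. Set $V\leftarrow VQ\Sigma^{-1/2}$ and $U\leftarrow UQ\Sigma^{1/2}$.
3. Set $U\leftarrow U+F$.

Give each participant her own row of $\widehat U=\mathrm{clip}_{\bar\alpha}(U)$ or $\widehat V=\mathrm{clip}_{\bar\alpha}(V)$.

Step 2 plays the role of the balancing penalty in Wang et al. (2023). It leaves $UV^\top$ unchanged, so the noise $N_1$ only perturbs a preconditioner. This allows the final error to be proportional to $\nu^2$.

### 4.2 Initialization

**Algorithm 2** Two-Sided Private Initialization

Draw $V\in\mathbb R^{n\times\mu}$ with independent $\mathcal N(0,1/100)$ entries. For $t=1-T,\dots,0$, with the sides exchanged when $t$ is even:

1. Publish $\widetilde H$ and set $V\leftarrow V(\widetilde H+I/9)^{-1/2}$. If $\widetilde H+I/9$ is not positive definite, set $V\leftarrow0$.
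2. Set $U\leftarrow0$, compute $F$, and set $U\leftarrow F$.

Return the column embeddings $V$ and the row embeddings $U=0$.

## 5 MAIN RESULTS

### 5.1 Privacy Guarantee

**Theorem 5.1.** TSMC, including its initialization, is $\rho$-two-sided private. This remains true if each participant also sees the labels, all matrices $\widetilde H$, and her own intermediate embeddings.

The theorem makes no assumption on the observed values or on their locations.

### 5.2 Utility Guarantee

**Theorem 5.2.** Suppose that

$$N\ge C_\kappa L^8\beta^2r^2(\beta r+\nu^2)\,\frac{m^2}{\rho n}.\tag{5.1}$$

Then, for every $X^*\in\mathcal X(r,\beta,\kappa)$, TSMC satisfies

$$\frac{\mathbb E\|\widehat U\widehat V^\top-X^*\|_F^2}{mn}\le C\,\frac{\beta r^2\nu^2m^2}{\rho nN}.$$

For square matrices with the other parameters fixed, polylogarithmically many observations per participant suffice. The error bound contains neither logarithms nor the condition number.

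### 5.3 Lower Bound

**Theorem 5.3.** If $\beta,\kappa\ge2$ and (5.1) holds, then

$$\mathcal R_{\rm dir}\ge c\,\frac{\beta r^2\nu^2m^2}{\rho nN}.$$

Thus TSMC is optimal, even among mechanisms whose messages are not embeddings. The proof uses only the privacy of the columns. Once the smaller side is protected, protecting the larger side therefore costs only a constant factor.

The rate equals $\beta r^2\nu^2m/(\rho pn^2)$. At fixed $p$ and $n$ it grows with $m$, because each column's privacy budget is divided among more rows.

### 5.4 Local Refinement

Every cell belongs to two participants. Definition 3.1 requires the message to row $i$ to conceal the cell $(i,j)$, although row $i$ may know that cell already. One might suspect that this accounts for the whole cost in Theorem 5.3. The next theorem shows that it does not.

**Theorem 5.4.** Suppose that

$$N\ge C_\kappa L^8\beta^2r^2(\beta r+\nu^2)\,m/\rho.\tag{5.2}$$

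(a) A polynomial-time method achieves $\displaystyle \mathcal R_{\rm loc}\le C\,\frac{\beta r^2(\nu^2+\kappa^2r)\,m}{\rho N}$.

(b) If $r,\beta,\kappa\ge2$ and $\rho\le c\,m/n$, then $\displaystyle \mathcal R_{\rm loc}\ge c\,\frac{r^2\nu^2m}{\rho N}$.

For bounded $\beta,\kappa$, part (b) is tight in two regimes. When $m\asymp n$, Theorem 5.2 matches it, however small the noise. When $\nu^2\ge cr$, so that the noise variance is at least a constant fraction of the mean squared entry, part (a) matches it for every aspect ratio. In the latter regime, under (5.1), local refinement gains a factor of order $m/n$.

The usual non-private rate is $r\nu^2m/N$. Relative to it, the one-sided privacy errors in Table 1 decay like $(n/m)^2$. The two-sided error stays larger by a factor of order at least $r/\rho$.

## 6 CONCLUSION AND FUTURE WORK

A low-rank matrix can be completed while all of its rows and columns are protected. We determined the minimax error of direct prediction, and that of locally refined prediction for nearly square matrices or moderate noise.

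Several questions remain open. The bounds on $\mathcal R_{\rm loc}$ do not match when $m\gg n$ and $\nu^2\ll r$. Our lower bounds concern Rényi privacy, and we have not extended them to $(\epsilon,\delta)$-DP. We do not claim that the powers of $r$ and $L$ in (5.1) are optimal. Unlike Wang et al. (2023), we split the sample across rounds, and we have not evaluated the method empirically.

## A Proof of Theorem 5.1

We first show that the weighted sums are stable.

**Lemma A.1.** Let the caps be $d_1$ for rows and $d_2\ge d_1$ for columns. Then (4.1) has a unique solution on every bipartite graph. Write $w_{bc}=s_bs_c$, attach a vector $z_{bc}$ of norm at most one to each edge, and set $f_b=d_b^{-1}\sum_{c\sim b}w_{bc}z_{bc}$. Let $f^-$ be the same quantity, recomputed after deleting all edges at a vertex $a$. Then, summing over either one of the two sides,

$$\Big(\sum_{b\ne a}\|f_b-f^-_b\|^2\Big)^{1/2}\le\frac{2\sqrt{d_2}}{d_1}.$$

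*Proof.* Put $s_b=e^{-x_b}$ and consider

$$\Phi(x)=\sum_{bc\in\Gamma}e^{-x_b-x_c}+\sum_bd_b(2x_b+e^{-x_b}),\qquad x\ge0.$$

This function is strictly convex and coercive. Its optimality conditions are $\sum_cw_{bc}\le d_b(2-s_b)$, with equality if $s_b<1$. They are equivalent to (4.1), which proves existence and uniqueness. They also give

$$\sum_cw_{bc}\le2d_b,\qquad \sum_cw_{bc}^2\le s_bd_b(2-s_b)\le d_b.\tag{A.1}$$

Mark quantities in the reduced graph by a minus sign, and let $\delta_b=x_b-x^-_b$ for $b\ne a$. Apply the variational inequality for each minimizer in the direction of the other, keeping its coordinate $a$ fixed. Adding the two inequalities gives

$$K+\sum_{b\ne a}d_b(s^-_b-s_b)\delta_b\le\sum_{b\sim a}w_{ab}\delta_b,\qquad K:=\sum_{e\not\ni a}(w_e-w_e^-)\log\frac{w_e}{w_e^-}.$$

Every term on the left is nonnegative. Let $d'$ be the cap on the side opposite to $a$. If $b\sim a$ and $\delta_b>0$, then $s_b^--s_b\ge s_b\delta_b\ge w_{ab}\delta_b$. Therefore

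$$K\le\sum_{b\sim a:\ \delta_b>0}w_{ab}(\delta_b-d'\delta_b^2)\le\frac{1}{4d'}\sum_{b\sim a}w_{ab}\le\frac{d_a}{2d'}.$$

Let $d$ be the cap on the side being summed over. We use Cauchy–Schwarz, (A.1), and the inequality $2(y-z)^2/(y+z)\le(y-z)\log(y/z)$ to obtain

$$\sum_{b\ne a}\Big(\sum_{c\ne a}|w_{bc}-w^-_{bc}|\Big)^2\le2dK\le\frac{d\,d_a}{d'}.$$

If $a$ is on this side, the distance in the lemma is at most $1/\sqrt{d'}$. Otherwise $d'=d$, and the deleted edges contribute at most $\sqrt{d_a}/d$ by (A.1), for a total of $2\sqrt{d_a}/d$. Both bounds are at most $2\sqrt{d_2}/d_1$. ∎

Now fix a participant $a$ and data sets $\mathcal D,\mathcal D'$ that differ only in her data. Condition on the labels, the initial $V$, and the noise in the sums that $a$ receives. Let the *view* consist of all matrices $\widetilde H$ and all sums received by the others.

The view so far determines the embeddings of the others. Together with the data set, it also determines the embedding of $a$. Hence each new part of the view is conditionally Gaussian, and it suffices to compare its two means.

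In (4.2), at most one summand changes, so the means differ by at most $2\bar\alpha^2/n$ in Frobenius norm. In (4.3), the unweighted summands agree on all edges that avoid $a$. We compare both graphs with their common reduced graph. The normalizer in (4.3) is half the receivers' cap, so Lemma A.1 bounds the distance between the means by

$$\frac{8\sqrt{2q_tm}}{2q_tn}\,\alpha_t\sup|\psi_t|=\frac{4\sqrt2\,\alpha_t\sup|\psi_t|}{n}\sqrt{\frac m{q_t}} .$$

Since $4\sqrt2<6$, each of the two releases in round $t$ costs at most $\gamma\omega_t\rho/2$ by Lemma E.1. The costs add up to at most $\gamma\rho$. Averaging over the conditioning and post-processing complete the proof. ∎

**Computing the weights.** In the variables $x$, the map (4.1) is a sup-norm contraction with factor at most $\max_a\deg(a)/(d_a+\deg(a))\le1/(1+2q_t)$. Iterating from $s=1$ gives inverse-polynomial accuracy in polynomial time under (5.1). The gap between $4\sqrt2$ and $6$ absorbs this error. If the degrees respect the caps, the starting point is exact.

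## B Proof of Theorem 5.2

For a sufficiently large $C_1$, let

$$\xi^2=\frac{\beta rm}{\rho pn^2},\qquad\theta=C_1\kappa L^{3/2}\xi .$$

The claimed bound is $Cr\nu^2\xi^2$. Since $\xi^2\ge\beta r/(\rho pn)$, condition (5.1) implies

$$(\beta r+\nu)L^4\xi\le2/\sqrt{C_\kappa},\qquad n\ge pn\ge C_\kappa(\beta r)^3L^8.\tag{B.1}$$

Thus $\mu^2L^2/n$, $\mu\theta$ and $\theta G_0\sqrt L$ can be made smaller than any prescribed function of $\kappa$. We describe rounds in which rows receive. The other rounds are treated in the same way, using $m\ge n$.

For a matrix $A$ with $k$ rows, and for an $m\times n$ matrix $\Delta$, define

$$\|A\|_\star=\max\Big\{\frac{\|A\|}{\sqrt k},\frac{\|A\|_{2,\infty}}{\sqrt\mu}\Big\},\qquad \|\Delta\|_\diamond=\inf\Big\{\sum_l\|A_l\|_\star\|B_l\|_\star:\ \Delta=\sum_lA_lB_l^\top\Big\}.$$

The factors $A_l,B_l$ may have any width. We have $\|AW\|_\star\le\|A\|_\star\|W\|$, $\|U^*\|_\star=\|V^*\|_\star=1$ and $\|X^*\|_\diamond\le\kappa$. Writing $\circ$ for the entrywise product, we also have

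$$\|\Delta\|_\infty\le\mu\|\Delta\|_\diamond,\qquad\|\Delta B/n\|_\star\le\|\Delta\|_\diamond\|B\|_\star,\qquad\|\Delta\circ\Delta'\|_\diamond\le\mu\|\Delta\|_\diamond\|\Delta'\|_\diamond.\tag{B.2}$$

The first two inequalities follow term by term. For the third, $(AB^\top)\circ(A'B'^\top)$ factors through the row-wise Kronecker products of $A,A'$ and of $B,B'$. The former has Gram matrix $(AA^\top)\circ(A'A'^\top)\preceq\|A\|^2\|A'\|_{2,\infty}^2I$ by the Schur product theorem, and its row norms are products of row norms. Its $\star$-norm is therefore at most $\sqrt\mu\|A\|_\star\|A'\|_\star$. The same holds for $B,B'$.

**Lemma B.1 (One Round).** With probability at least $1-e^{-5L}$, $\|N_1\|\le\xi$.

Next, condition on everything preceding (4.3). Let $A,B$ be the current embeddings of the receivers and senders, and let $\Delta=X^*-AB^\top$. Suppose that $\|B\|_\star\le8\kappa$ and $\|B\|_{2,\infty}\le\alpha_t$. Put $\phi(x)=\mathbb E\,\psi_t(x+E)$ with $E\sim\mathcal N(0,\nu^2)$, applied entrywise, and

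$$Z_0=N_2+\frac1{q_tn}\sum_{i,j}\zeta_{ij}e_ib_j^\top,\qquad\zeta_{ij}=\mathbf 1\{(i,j)\in\Gamma_t\}\,\psi_t(Y^t_{ij}-\langle a_i,b_j\rangle)-q_t\phi(\Delta_{ij}).$$

Then, with probability at least $1-e^{-5L}$,

$$F=\phi(\Delta)B/n+Z_0,\qquad\|Z_0\|_\star\le\theta G_t,\qquad\|U^{*\top}Z_0\|/m\le\theta G_t\sqrt{\mu/n}.$$

If $t\le T$ and $\|\Delta\|_\infty\le G_t/2$, then also $\|(\phi(\Delta)-\Delta)B/n\|_\star\le\theta G_t\sqrt{\mu/n}$.

*Proof.* Lemma E.3 gives $\|N_1\|\le C\nu_1\sqrt\mu\le C\kappa^2\xi\mu L/\sqrt n\le\xi$.

By Poisson thinning, $\Gamma_t$ is an independent Bernoulli($q_t$) sample with fresh noise, and $q_t\ge\omega_tp/2$. By Chernoff's bound and (B.1), all degrees respect their caps except with probability $e^{-6L}$. Then $s=1$, which gives the formula for $F$. The parameter choices imply

$$\frac1{q_tn}\le\frac{2\xi^2}{\omega_t},\qquad \nu_2\le\frac{9\,\xi\,\alpha_t\sup|\psi_t|}{\omega_t\sqrt{\beta r}}.\tag{B.3}$$

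Fix a matrix $R$ with at most $m$ columns, $\|R\|_F\le1$ and $\|R\|\le\mu^{-1/2}$. The $\zeta_{ij}$ are independent and centered, with $|\zeta_{ij}|\le2G_t$ and $\mathbb E\zeta_{ij}^2\le q_tG_t^2$. The summands of $R^\top(Z_0-N_2)$ have norm at most $16\kappa G_t/(q_tn)$. Their matrix variance is at most

$$\frac{G_t^2}{q_tn^2}\max\{\|R\|^2\|B\|_F^2,\ \|R\|_F^2\|B\|^2\}\le\frac{64\kappa^2G_t^2}{q_tn}.$$

Lemmas E.2 and E.3 now give $\|R^\top Z_0\|\le C\kappa G_tL\xi+C\nu_2\le\theta G_t$, except with probability $e^{-8L}$. We apply this with $R=I/\sqrt m$, with each $R=e_i/\sqrt\mu$, and with $R=U^*/\sqrt{m\mu}$.

Finally, let $t\le T$. Then $\phi(0)=0$ and $\phi'(x)=\mathbb P(|x+E|<G_t)$. For $|x|\le G_t/2$, this gives $|\phi(x)-x|\le G_te^{-2L}\le G_t/m^2$. The last norm in the lemma is thus at most $8\kappa G_t/m^2\le\theta G_t\sqrt{\mu/n}$. ∎

Let $\mathcal G$ be the event that these bounds hold in every round, together with the bounds on the initial $V$ below. The inductions that follow verify the hypotheses of Lemma B.1 round by round. Hence $\mathbb P(\mathcal G^c)\le(4T+5)e^{-5L}\le e^{-2L}$.

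**Lemma B.2 (Initialization).** On $\mathcal G$, Algorithm 2 returns $V=V^*S+Z$ with $\sigma_r(S)\ge1/2$, $\|S\|\le\kappa$ and $\|Z\|_\star\le2\theta G_0$.

*Proof.* For the sender $V$ of a round, put $S_0=V^{*\top}V/n$ and $x=\sigma_r(S_0)$. We maintain

$$\|V\|_\star\le2\kappa,\qquad\|V-V^*S_0\|\le\sqrt n/5,\qquad x\ge x_*:=\tfrac1{20}\sqrt{\mu/n}.$$

By Lemma E.3, the initial matrix has $\|V\|_\star\le1/5$ and $x\ge x_*$, except with probability $e^{-5L}$. So the three conditions hold at the start.

Under these conditions, the clipping in (4.2) is inactive and

$$V^\top V/n+I/16\preceq\widetilde H+I/9\preceq S_0^\top S_0+I/4.$$

Let $W=(\widetilde H+I/9)^{-1/2}$. It follows that $\|VW\|_\star\le8\kappa$, $\|S_0W\|\le1$ and

$$\sigma_r(S_0W)\ge\frac{x}{\sqrt{x^2+1/4}}\ge\sqrt2\min\{x,1/2\}.$$

Lemma B.1 applies with $\Delta=X^*$. The next sender is $U^*\Lambda S_0W+Z$, where $\|Z\|_\star\le2\theta G_0$ and $\|U^{*\top}Z\|/m\le40\theta G_0x_*\le x_*/10$. It satisfies the three conditions, and its value of $x$ is at least $1.3\min\{x,1/2\}$.

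Since $T\ge6L$, we have $x\ge1/2$ before the last round. The last round gives the claim with $S=\Lambda S_0W$. ∎

**Linear convergence.** Put $\epsilon_t=8\theta G_{t-1}$. We show that, on $\mathcal G$, each round $t\ge1$ starts with

$$V=V^*S+Z,\quad\tfrac12\le\sigma_r(S)\le\|S\|\le2\kappa,\quad\|Z\|_\star\le\epsilon_t,\quad\|\Delta\|_\diamond\le\frac{G_t}{2\mu},\tag{B.4}$$

where $V$ is the sender and $\Delta=X^*-UV^\top$. For $t=1$, this follows from Lemma B.2 and $U=0$.

Assume (B.4). The clipping in (4.2) is inactive, and the $r$-th eigenvalue of $\widetilde H$ is at least $(1/2-\epsilon_t)^2-\xi\ge1/9$. Let $A=UQ\Sigma^{1/2}$, $B=VQ\Sigma^{-1/2}$ and $H=B^\top B/n$. We have $AB^\top=UV^\top$, because either $U=0$ or $Q$ is square. Moreover,

$$\|H-I\|\le9\xi,\qquad B=V^*S_1+Z_1,\qquad\|Z_1\|_\star\le3\epsilon_t.\tag{B.5}$$

Consequently, the $r\times r$ matrix $S_1$ has singular values in $[0.9,1.1]$. This gives $\|B\|_\star\le1.2$ and $\|B\|_{2,\infty}\le1.1\sqrt{\beta r}+3\epsilon_t\sqrt\mu\le\alpha_t$, so Lemma B.1 applies.

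Since $A=(X^*-\Delta)BH^{-1}/n$, the updated receiver is

$$U^+=U^*\Lambda O+Z^+,\qquad Z^+=Z_0+\underbrace{\tfrac1n(\phi(\Delta)-\Delta)B+\tfrac1n\Delta B(I-H^{-1})}_{Z_2}.\tag{B.6}$$

Here $O=V^{*\top}BH^{-1}/n=S_1^{-\top}(I-Z_1^\top BH^{-1}/n)$ has singular values in $[0.8,1.2]$.

For $t\le T$, Lemma B.1 and (B.2) give $\|Z_2\|_\star\le\theta G_t+12\xi\|\Delta\|_\diamond\le7\theta G_t$. For $t>T$, we prove a stronger bound in (B.9) below, using only the preceding round. In both cases, $\|Z^+\|_\star\le\epsilon_{t+1}$.

Let $P=BH^{-1}B^\top/n$ be the projector onto the range of $B$. The new error is

$$\Delta^+=X^*(I-P)-Z^+B^\top=-U^*\Lambda S_1^{-\top}\big((I-P)Z_1\big)^\top-Z^+B^\top.\tag{B.7}$$

We have $\|(I-P)Z_1\|_\star\le(1+\|B\|_\star^2\|H^{-1}\|)\|Z_1\|_\star\le2.6\|Z_1\|_\star$. Therefore

$$\|\Delta^+\|_\diamond\le10\kappa\epsilon_t=80\kappa\theta G_{t-1}\le\frac{G_{t+1}}{2\mu},\tag{B.8}$$

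where the last step uses $G_{t-1}\le4G_{t+1}$ and $640\kappa\mu\theta\le1$. This gives (B.4) for round $t+1$.

**The last two rounds.** Let $t>T$. The choice of $T$ ensures that $G_{T-1}\le5\nu\sqrt L$. Hence (B.8) for round $t-1$ gives

$$\|\Delta\|_\diamond\le C\kappa^2L^2\xi\nu,\qquad\chi:=\mu\|\Delta\|_\diamond/\nu\le C\kappa^2\beta rL^3\xi\le1.$$

In these rounds, $\phi(x)=\int_0^xe^{-y^2/(2\nu^2)}dy$. Expanding $\phi$ and using (B.2), we obtain

$$\|\phi(\Delta)-\Delta\|_\diamond\le\|\Delta\|_\diamond\sum_{k\ge1}\frac{\chi^{2k}}{2^kk!(2k+1)}\le\chi^2\|\Delta\|_\diamond .$$

By (B.1), it follows that

$$\|Z_2\|_\star\le(1.2\chi^2+12\xi)\|\Delta\|_\diamond\le\xi\nu.\tag{B.9}$$

This completes the induction.

Since $Z_2$ has $r$ columns, $\|Z_2\|_F^2/m\le r\nu^2\xi^2$. Condition on any history in which the preceding bounds hold. As $\omega_t=1/4$, (B.3) gives

$$\frac{\mathbb E\|Z_0\|_F^2}m\le\frac{\pi\nu^2\|B\|_F^2}{2q_tn^2}+r\nu_2^2\le Cr\nu^2\xi^2.$$

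Let $Z_U$ and $Z_V$ be the matrices $Z^+$ of rounds $T+1$ and $T+2$. By (B.6) for round $T+1$, we have $X^*=(U^+-Z_U)O^{-1}V^{*\top}$. In round $T+2$, the projector is onto the range of this $U^+$. The first identity in (B.7), transposed, therefore shows that on $\mathcal G$,

$$\|\widehat U\widehat V^\top-X^*\|_F\le1.25\sqrt n\,\|Z_U\|_F+1.2\sqrt m\,\|Z_V\|_F .$$

Here we used that the final clipping is inactive on $\mathcal G$. Thus $\mathcal G$ contributes at most $Cr\nu^2\xi^2$ to the risk.

Outside $\mathcal G$, the loss is at most $4\bar\alpha^4\le m$. This contributes at most $me^{-2L}\le\nu^2/m\le\nu^2\xi^2$. ∎

## C Proof of Theorem 5.3

We begin with two lemmas that are also used for Theorem 5.4.

**Lemma C.1.** Suppose that the conditional laws $K_w$ of $M$ given $W=w$ satisfy $D_2(K_w\|K_{w'})\le2\rho$ for all $w,w'$. Then $I(W;M)\le2\rho$. If $f(W)$ is centered with covariance at most $\sigma^2I$, then $\mathbb E\|\mathbb E[f(W)\mid M]\|^2\le7\rho\sigma^2$.

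*Proof.* Let $\bar K$ be the law of $M$. By convexity, $\chi^2(K_w\|\bar K)\le e^{2\rho}-1\le7\rho$. The first claim follows from $\mathrm{KL}\le\log(1+\chi^2)$.

With $\ell_w=dK_w/d\bar K$, we have $\mathbb E[f\mid M=y]=\mathbb E_W[f(W)(\ell_W(y)-1)]$. Applying Cauchy–Schwarz in each unit direction bounds its squared norm by $\sigma^2\,\mathbb E_W(\ell_W(y)-1)^2$. Integrating over $y\sim\bar K$ gives the second claim. ∎

**The prior on $U$.** Let $U=U^0+\Theta$. The rows of $U^0$ cycle through $\frac32\sqrt r\,e_1,\dots,\frac32\sqrt r\,e_r$. The entries of $\Theta$ are independent with density $\tau^{-1}\cos^2(\pi x/(2\tau))$ on $[-\tau,\tau]$, where $\tau\sqrt r\le1/20$.

Since $m\ge Cr$, the singular values of $U/\sqrt m$ and the row norms of $U/\sqrt r$ always lie in $[1.4,1.6]$. The prior score $\Xi_i^0$ of $u_i$ satisfies $\mathbb E\|\Xi_i^0\|^2=\pi^2r/\tau^2$.

Let $X^*=UV^\top$, where $V$ is independent of $U$, of the counts $k=(k_{ij})$, and of the noise. Fix a set $J$ of $r$ columns, and let $M$ collect the messages of all rows and of the columns in $J$. Then $M$ is private with respect to every column outside $J$.

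For an observation $o$, let $E_o$ be its noise and $v_o$ the embedding of its column. Write $E_J$ for the noise in the columns $J$, and define

$$\Xi_i=\nu^{-2}\sum_{o\text{ in row }i}E_ov_o,\qquad\mathcal F=\sigma(U,V,k,E_J,M),\qquad H_i=\sum_{j\notin J}k_{ij}v_jv_j^\top .$$

**Lemma C.2.** Suppose that $V$ has at most $n_0$ nonzero rows, each of norm at most $h$, and that $\mathbb E\max_i\|H_i\|\le6pn$. Then

$$\sum_i\mathbb E\|\mathbb E[\Xi_i\mid\mathcal F]\|^2\le C\nu^{-2}\big(\rho pnn_0+pmrh^2\big).$$

*Proof.* The terms from the columns $J$ have total second moment at most $\nu^{-2}pmrh^2$.

For the other observations, put $\bar E_o=\mathbb E[E_o\mid\mathcal F]$. Apply Lemma C.1 to the noise vector of a column $j\notin J$, conditionally on $U,V,k$ and all other noise. Together with Jensen's inequality, it gives

$$\mathbb E\Big[\sum_{o\text{ in column }j}\bar E_o^2\ \Big|\ U,V,k\Big]\le7\rho\nu^2 .$$

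Within row $i$, we have $\|\sum_o\bar E_ov_o\|^2\le\|H_i\|\sum_{o:\,v_o\ne0}\bar E_o^2$, where the sums exclude the columns $J$. Summing over $i$ and taking expectations gives at most $42\rho\nu^2pnn_0$. Multiplying by $\nu^{-4}$ and combining the two parts proves the lemma. ∎

Now take $\tau=\nu\xi$, which satisfies $\tau\sqrt r\le1/20$ by (5.1). Let $\ell=\lceil n/(\beta r)\rceil$ and $h^2=n/\ell\le\beta r$. Let $V$ consist of $\ell$ blocks $hI_r$ followed by zero rows. Then $n_0=r\ell\le2n/\beta\le n$ and $X^*\in\mathcal X(r,\beta,\kappa)$.

Let $J$ be one of the blocks. Each $H_i/h^2$ is diagonal, with Poisson entries of mean at most $p\ell$. The exponential moment bound gives $\mathbb E\max_i\|H_i\|\le h^2(\log(mr)+2p\ell)\le6pn$.

Let $\widehat u_i$ be the projection of $\widehat X_{iJ}/h$ onto the support of $u_i$. It is a function of $M$, and the projection does not increase the error. Integration by parts in $u_i$ gives $\mathbb E\langle\widehat u_i-u_i,\ \Xi_i^0+\Xi_i\rangle=r$. Since $\widehat u_i-u_i$ is $\mathcal F$-measurable, Cauchy–Schwarz and Lemma C.2 yield

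$$(mr)^2\le C\sum_i\mathbb E\|\widehat u_i-u_i\|^2\cdot\Big(\frac{mr}{\tau^2}+\frac{\rho pn^2}{\beta\nu^2}+\frac{pm\beta r^2}{\nu^2}\Big).$$

The second term in parentheses equals the first. The third equals the first times $p\beta r\xi^2\le1$. Hence the expected squared error on the columns $J$ is at least $ch^2mr\tau^2$.

Summing over the $\ell$ blocks and dividing by $mn$ gives $\mathcal R_{\rm dir}\ge cr\nu^2\xi^2$. ∎

## D Proof of Theorem 5.4

### D.1 Upper Bound

The method is as follows.

1. Split the observations into two halves using public random labels, and choose a random set $I$ of $n$ rows.
2. Take the first-half observations in the rows $I$, multiply them by $\sqrt2$, and transpose this square block. Run TSMC on it with parameters $(r,2\beta,2\kappa,\sqrt2\nu,p/2,\rho/2)$.
3. Let $\widehat V$ be the resulting embeddings of the original columns, clipped at $\alpha=2\sqrt{2\beta r}$. Send $\widehat v_j$ to column $j$. Send all the vectors $\widetilde v_j=\widehat v_j+\mathcal N(0,(4\alpha^2/\rho)I)$ to every row.
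4. Row $i$ computes $\widehat u_i=\frac2{pn}\sum_oY_o\widetilde v_o$ over her second-half observations $Y_o$. The prediction is $\langle\widehat u_i,\widehat v_j\rangle$.

For a row, step 3 only post-processes the messages of other participants. For column $j$, the only further release is $\widetilde v_j$. It has sensitivity $2\alpha$ and costs $\gamma\rho/2$ by Lemma E.1. So the messages are $\rho$-two-sided private.

By Lemma E.2, the eigenvalues of $U_I^{*\top}U_I^*/n$ lie in $[1/2,3/2]$, except with probability $n^{-2}$. In that case $\sqrt2X_I^*\in\mathcal X(r,2\beta,2\kappa)$, and (5.2) implies (5.1) for the block.

Put $\eta=\beta r/(\rho pn)$. The original columns are the senders in the last round. On $\mathcal G$, (B.5) therefore gives $\|\widehat V^\top\widehat V/n-I\|^2\le C\eta$. With $P$ the projector onto the range of $\widehat V$, we obtain

$$\frac{\|X^*(I-\widehat V\widehat V^\top/n)\|_F^2}{mn}\le\frac{4\|X_I^*(I-P)\|_F^2}{n^2}+C\kappa^2r\eta.$$

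The first term on the right is at most twice the loss on the block, so Theorem 5.2 bounds its expectation by $Cr\nu^2\eta$. The failure events have total probability at most $2n^{-2}$. On them, the left side is at most $\kappa^2r(1+\alpha^2)^2\le n$, so they contribute at most $2/n\le2\eta$.

Given $\widehat V$, the vector $\widehat u_i$ has mean $\widehat V^\top X^*_{i*}/n$. By the compound Poisson variance formula, its total variance is at most

$$\frac{2(\|X^*_{i*}\|^2+n\nu^2)}{pn^2}\Big(\alpha^2+\frac{4r\alpha^2}\rho\Big)+\frac{4r\alpha^2\|X^*_{i*}\|^2}{\rho n^2}.$$

The average over $i$ is at most $C(\kappa^2r+\nu^2)r\eta$. It enters the loss multiplied by at most $\|\widehat V\|^2/n$, whose expectation is bounded by a constant. Adding the bounds proves part (a). ∎

### D.2 Lower Bound

We use the setting of Appendix C with $\tau^2=\nu^2r/(\rho pn)$, so that $\tau\sqrt r\le1/20$ by (5.2). The $v_j$ are now independent and uniform on the sphere of radius $\sqrt r$.

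Let $\mathcal A$ be the event that the singular values of $V/\sqrt n$ lie in $[0.9,1.1]$. On $\mathcal A$, we have $X^*\in\mathcal X(r,2,2)$. Lemma E.3 gives $\mathbb P(\mathcal A^c)\le2e^{-cn}$.

Fix a set $J$ of $r$ columns. Until the last step, we condition on the rotation-invariant event $\|V_J\|^2\le C_2r$, which has probability at least $1/2$ by Lemma E.3.

The vector $\widehat X_{iJ}$ is a function of $M$, the data in the columns $J$, and the data in row $i$. Let $g_i$ be its projection onto the convex set $V_J(u_i^0+[-\tau,\tau]^r)$. This set contains $V_Ju_i$, so the projection does not increase the error, and

$$\lambda_i:=\|g_i-V_Ju_i\|^2\le4C_2r^2\tau^2.\tag{D.1}$$

**Decoupling.** Let $E_i$ be the noise in row $i$ outside the columns $J$, and let $E_i'$ be an independent copy given $k$. Define $g_i'$ and $\lambda_i'$ by using $E'_i$ in the row's local data, while the server still uses $E_i$.

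Let $\mathcal B=\sigma(U,V,k,E_J)$. Let $E$ be all the noise outside $J$, let $E^{j}$ be its part in column $j$, and let $E^{-j}$ be the rest. The noise variables are independent given $\mathcal B$. The chain rule and Lemma C.1 therefore give

$$\sum_iI(E_i;M\mid\mathcal B)\le I(E;M\mid\mathcal B)\le\sum_{j\notin J}I(E^j;M\mid\mathcal B,E^{-j})\le2n\rho.$$

The $i$-th term on the left is the KL divergence between the laws of $(\mathcal B,M,E_i)$ and $(\mathcal B,M,E_i')$. By Pinsker's inequality, Jensen's inequality and (D.1),

$$\frac1m\sum_i|\mathbb E\lambda_i-\mathbb E\lambda_i'|\le4C_2r^2\tau^2\sqrt{\rho n/m}.\tag{D.2}$$

**A score identity.** In the decoupled experiment, the score of $u_i$ is $\Xi_i^0+\Xi_i+\Xi_i'$. Here $\Xi_i'=\nu^{-2}\sum_oE_o'v_o$, summed over the observations of row $i$ outside $J$.

A row can estimate the length of $u_i$ from her own data, so we differentiate only in directions orthogonal to $u_i$. Let $P_u=I-uu^\top/\|u\|^2$. The vector field $u\mapsto P_uv$ has divergence $-(r-1)\langle u,v\rangle/\|u\|^2$. Define

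$$\Upsilon_i=P_{u_i}(\Xi_i^0+\Xi_i+\Xi_i')-(r-1)u_i/\|u_i\|^2.$$

For each $l\in J$, integrate by parts in $u_i$ along the field $P_{u_i}v_l$. The prior vanishes on the boundary of its support, so summing over $l$ gives

$$\mathbb E\langle g_i'-V_Ju_i,\ V_J\Upsilon_i\rangle=\sum_{l\in J}\mathbb E\|P_{u_i}v_l\|^2=r(r-1).$$

The vector $g_i'-V_Ju_i$ is measurable with respect to $\mathcal F_i=\sigma(U,V_J,k,E_J,M,Vu_i,E_i')$. Cauchy–Schwarz then yields

$$\mathbb E\lambda_i'\ge\frac{r(r-1)^2}{C_2\,\mathcal I_i},\qquad\mathcal I_i:=\mathbb E\|\mathbb E[\Upsilon_i\mid\mathcal F_i]\|^2.\tag{D.3}$$

**Bounding the information.** We show that the average of $\mathcal I_i$ is at most $Cr/\tau^2=C\rho pn/\nu^2$, by treating the four terms of $\Upsilon_i$ separately. The prior score contributes at most $\pi^2r/\tau^2$, and the divergence term contributes at most $r$.

For $\Xi_i$, we use Lemma C.2. For $j\notin J$,

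$$\mathbb E\exp(k_{ij}v_jv_j^\top/r)=\Big(1+\frac{e^{p(e-1)}-1}{r}\Big)I\preceq e^{5p/r}I.$$

Lemma E.2 gives $\mathbb E\operatorname{tr}e^{H_i/r}\le re^{5pn/r}$, and hence $\mathbb E\max_i\|H_i\|\le r\log(mr)+5pn\le6pn$. We have $\mathcal F_i\subseteq\sigma(\mathcal F,E_i')$, and $E_i'$ is independent of everything else given $k$. By Jensen's inequality and Lemma C.2, the average contribution of $\Xi_i$ is at most

$$C\nu^{-2}\big(\rho pn^2/m+pr^2\big)\le C\rho pn/\nu^2,$$

where we used $n\le m$ and $r^2\le\rho n$.

For $\Xi_i'$, let $\bar v_j=\mathbb E[P_{u_i}v_j\mid\mathcal F_i]$ for $j\notin J$. This vector does not depend on $E_i'$. Condition on $U$, $k$, all the noise, the other rows of $V$, and $\langle u_i,v_j\rangle$. Then $P_{u_i}v_j$ is uniform on a centered sphere of radius at most $\sqrt r$ in dimension $r-1$, so its covariance is at most $2I$. It affects only the data in column $j$.

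Lemma C.1 and Jensen's inequality therefore give $\mathbb E[\|\bar v_j\|^2\mid k]\le14\rho$. The $E'_o$ are independent and centered, so

$$\mathbb E\|\mathbb E[P_{u_i}\Xi_i'\mid\mathcal F_i]\|^2=\nu^{-2}\sum_{j\notin J}\mathbb E\big[k_{ij}\|\bar v_j\|^2\big]\le14\rho pn/\nu^2.$$

This proves the bound on the average of $\mathcal I_i$.

**Conclusion.** By (D.3) and the convexity of $1/x$, the average of $\mathbb E\lambda_i'$ is at least $c_1r^2\tau^2$. Combining this with (D.1) and (D.2), we get

$$\frac1m\sum_i\mathbb E[\lambda_i\mathbf 1_{\mathcal A}]\ge r^2\tau^2\Big(c_1-4C_2\sqrt{\rho n/m}-16C_2e^{-cn}\Big)\ge\frac{c_1}2r^2\tau^2.$$

The last inequality holds because $\rho n/m$ is small by assumption and $n$ is large by (5.2).

Removing the conditioning on $V_J$ loses a factor of at most two. Summing over $\lfloor n/r\rfloor$ disjoint sets $J$ and dividing by $mn$ gives $\mathcal R_{\rm loc}\ge cr\tau^2=cr^2\nu^2m/(\rho N)$. ∎

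## E Auxiliary Lemmas

The following standard results were used above.

**Lemma E.1** (Mironov, 2017; Bun and Steinke, 2016). We have $D_\gamma(\mathcal N(x,\sigma^2I)\|\mathcal N(y,\sigma^2I))=\gamma\|x-y\|^2/(2\sigma^2)$. Bounds on $D_\gamma$ add under adaptive composition. A common bound is preserved under mixtures and post-processing.

**Lemma E.2** (Tropp, 2011, 2012).

1. Let $X_k$ be independent centered $a\times b$ matrices with $\|X_k\|\le K$, and let $v=\max\{\|\sum\mathbb EX_kX_k^\top\|,\|\sum\mathbb EX_k^\top X_k\|\}$. Then $\mathbb P(\|\sum X_k\|\ge y)\le(a+b)\exp(-y^2/(2v+2Ky/3))$.
2. For independent symmetric $X_k$, we have $\mathbb E\operatorname{tr}\exp(\sum X_k)\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{X_k})$.
3. Consider a finite family of positive semidefinite $r\times r$ matrices with norms at most $K$ and average $I$. The sum of $n$ of them, drawn without replacement, has all eigenvalues in $[n/2,3n/2]$, except with probability $2re^{-n/(10K)}$.

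**Lemma E.3** (Vershynin, 2018). Each of the following holds with probability at least $1-4e^{-y^2}$.

1. Let $G$ be $a\times b$, with independent rows that are standard Gaussian or uniform on the sphere of radius $\sqrt b$. Then its singular values lie within $C(\sqrt b+y)$ of $\sqrt a$.
2. If $G$ is standard Gaussian and $R$ is fixed, then $\|R^\top G\|\le C\big(\|R\|_F+\|R\|(\sqrt b+y)\big)$.
3. A symmetric $b\times b$ matrix with independent standard Gaussian entries on and above the diagonal has norm at most $C(\sqrt b+y)$.
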